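# Polynomial-Time Disaggregation of Hidden Submodels: A Sharp Load Threshold for Generic Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure submodel aggregation (SESA) hides which shards of a layer each user trains, in order to stop reconstruction attacks. We prove a limit on the protection offered by any protocol that outputs the same sum. Consider a fully connected layer whose input and output nodes are both split into $s$ shards of $h$ nodes, and low-rank updates with generic factors. If no weight block is touched by more than $h/2$ samples, a polynomial-time algorithm splits one aggregate into the sums of users who made identical selections. It needs neither the selections nor the model. For each fixed $t$, selections of at least $t$ shards are separated up to $(1-1/t)h$ samples per block, provided that two blocks in a row or column share at most $h/t$ samples. This threshold is exact when $t$ divides $h$ and the factors have a joint density: one more sample per block can make recovery impossible, even with public selections. With random two-shard selections, one sample per user and $\log s\ll h\ll s^2$, the attack isolates $\Theta(s^2h)$ users from a layer of width $sh$. We also identify the balanced selection rule that minimizes this exposure for users of equal capacity.**

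## I. Introduction

In federated learning (FL), a server trains a model from updates that users compute on private data [2]. Secure aggregation (SA) restricts the server to the sum of these updates [3]. Devices that cannot train the whole model can train a submodel instead [4], [5]. Sami and Güler [1] showed that combining the two ideas is risky. In a two-user example, a server that knows the selected nodes recovers both training samples. Their protocol, SESA, therefore hides the selections and reveals only the aggregate. This leaves open how much of the attack survives.

Several works reconstruct data from sums of gradients, starting from the fact that one sample gives a rank-one layer gradient [6]. Reference [7] separates samples approximately by independent component analysis. SPEAR [8] separates them exactly, in time exponential in the batch size, for batches no larger than the layer width. Peeling attacks on first-layer gradients are developed in [9]. Other attacks on SA use a malicious server [10] or many training rounds [11].

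The closest mathematical work concerns structured matrix factorization. Lock, Park and Hoadley [12] study sums of low-rank matrices supported on rectangles of blocks, which is our model. Their uniqueness theorem concerns nuclear-norm minimizers and requires all factors to be independent within each shard. This limits the number of terms to the layer width. The completion algorithm of [13] needs known supports, and starts from entries covered by a single term.

In contrast, we treat unknown supports, which may be nested or repeated. Every entry may be covered many times, and the number of terms may far exceed the width. Our attack is passive and uses one round.

We borrow four tools: subspace intersection as a way to find shared components [14], the row–column duality behind Wedderburn rank reduction [15], a dimension formula for generic intersections [16], and tangent-space arguments in the style of Terracini [17]. Our main new observation is that the selections in SESA are *square*. This lets row and column information isolate each selection exactly.

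Our contributions are as follows:

- We give a polynomial-time attack on generic low-rank updates under arbitrary selections of bounded load, with a matching impossibility result for factors with a joint density.
- Under random selection, when the weakest users dominate the load, we determine how many of them are needed to hide a stronger single-sample user. Hiding the indices does not change this number to leading order.
- We verify the attack's genericity assumption for first-layer gradients of tanh networks, and show that its basic version tolerates quantization when the factors are well conditioned.
- For single-sample users of equal capacity, we find the optimal balanced rule for independent selection.

## II. Problem Formulation

**Submodel training.** We consider a fully connected layer with $n=sh$ input nodes and $n$ output nodes. As in [1, Sec. IV], both sides are divided into $s\ge2$ shards of $h$ nodes. SESA takes $s=1/B_{\min}$, where $B_i$ is the resource constraint of user $i$.

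User $i$ selects output shards $A_i\subseteq[s]$ and input shards $C_i\subseteq[s]$ with
$$|A_i|=|C_i|=k_i\triangleq sB_i. \tag{1}$$
We call $A_i\times C_i$ its *rectangle*. Its update $G_i$ is a sum of $r_i\ge1$ *terms* $uv^{\mathsf T}$, one per processed sample. The back-propagated error $u$ is supported on $A_i$, and the layer input $v$ is supported on $C_i$.

A term $\xi$ inherits $A_\xi,C_\xi,k_\xi$ from its user. Its *pieces* $u_\xi^a,v_\xi^b\in\mathbb R^h$ are the restrictions of its factors to the shards $a\in A_\xi$ and $b\in C_\xi$.

**Threat model.** The server is honest but curious. After subtracting the updates of colluding users, it holds $G=\sum_{i=1}^N G_i$, where $N$ counts the honest surviving users. Block $(a,b)$ of $G$ is
$$G_{ab}=\sum_{\xi\in S_{ab}}u_\xi^a(v_\xi^b)^{\mathsf T},\qquad S_{ab}\triangleq\{\xi:a\in A_\xi,\ b\in C_\xi\}. \tag{2}$$
The *load* is $\lambda\triangleq\max_{a,b}|S_{ab}|$. The *overlap* $\mu$ is the largest number of terms common to two distinct blocks in the same block row or block column. Clearly $\mu\le\lambda$.

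**Generic updates.** We use two assumptions, both conditional on the selections.

- **(A)** For each shard, the $u$-pieces in that shard have a joint density, and so do the $v$-pieces.
- **(B)** All pieces of all terms together have a joint density.

The attack needs only (A), which allows $u_\xi$ to be a function of $v_\xi$. The impossibility results use the stronger assumption (B), so they do not cover a server that exploits such a functional relation.

**Disaggregation.** A *class* is the set of all users with a given rectangle, and its *class sum* is the sum of their updates. For a user alone in its class, this is its own update. For fixed selections, a quantity is *recoverable* if some measurable function of $G$, which may depend on all the selections, equals it with positive probability. We ask:

- *How many users must be aggregated before hidden submodels can no longer be separated?*

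## III. Reconstruction Without Indices

We first illustrate the attack with $s=2$, $h=4$ and five single-sample users. One user selects the whole layer, and each of the others selects a different block. Then
$$G_{ab}=u^a(v^b)^{\mathsf T}+p_{ab}q_{ab}^{\mathsf T}.$$

The column spaces of $G_{11}$ and $G_{12}$ are planes that meet in the line spanned by $u^1$. Likewise, the row spaces of $G_{11}$ and $G_{21}$ meet in the line spanned by $v^1$. Applying $G_{11}$ to the orthogonal complement of $v^1$ removes the first term and gives the line spanned by $p_{11}$.

The server now projects $G_{11}$ onto the line of $u^1$ along that of $p_{11}$, which yields $u^1(v^1)^{\mathsf T}$. Repeating this in every block separates all five updates.

## IV. Submodel Disaggregation

We now describe the general algorithm. It has a parameter $t$ with $2\le t\le s$, and processes each block $(a,b)$ as follows.

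**Test spaces.** For all $a',b'\in[s]$, compute
$$P_{b'}\triangleq\sum_{\substack{D\supseteq\{b,b'\}\\|D|=t}}\ \bigcap_{c\in D}\operatorname{col}G_{ac},\qquad W_{a'}\triangleq\sum_{\substack{D\supseteq\{a,a'\}\\|D|=t}}\ \bigcap_{c\in D}\operatorname{row}G_{cb}, \tag{3}$$
and let $Q_{a'}\triangleq G_{ab}(W_{a'}^{\perp})$. The $2s$ spaces $P_{b'}$ and $Q_{a'}$ are the *test spaces*. Set $Y=P_b$, and repeat the next two steps while $Y\ne0$.

**Finding a rectangle.** Set $X=Y$. Go through the test spaces $Z$ once, replacing $X$ by $X\cap Z$ whenever this intersection is nonzero. Then set
$$C=\{b':X\subseteq P_{b'}\},\qquad A=\{a':X\not\subseteq Q_{a'}\}. \tag{4}$$

**Extracting its sum.** Compute
$$X'=\sum_{b'\notin C}P_{b'}+\sum_{a'\in A}Q_{a'}. \tag{5}$$
Project the columns of $G_{ab}$ onto $X$ along $X'$, and record the result under the label $(A,C)$. Replace $Y$ by $Y\cap X'$.

**Assembly.** After all blocks are processed, combine the records with the same label into one matrix. For $t=2$, also output each nonzero block that remains after subtracting these matrices from $G$.

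## V. Theoretical Analysis

We next state the guarantees and the limits of the attack. All proofs are in the Appendix.

**Theorem 1.** *(Disaggregation) Assume (A), and let the selections be arbitrary with*
$$\lambda\le(1-1/t)h,\qquad \mu\le h/t. \tag{6}$$
*With probability one, the algorithm outputs the rectangle and the sum of every class with at least $t$ shards. It uses $s^t\operatorname{poly}(n)$ arithmetic operations. For $t=2$, condition (6) is just $\lambda\le h/2$, and all class sums are obtained.*

**Remark 1.** This is consistent with the privacy theorem of [1], which conditions on the aggregate. The leak lies in the aggregate itself, so no protocol with the same output avoids it. The recovered updates carry no user identities.

**Proposition 1.** *(Network gradients) Consider the first layer of a fully connected network with tanh hidden units, an unsharded softmax output and cross-entropy loss. Let each user take one gradient step. Suppose the samples are independent of each other, of the weights and of the selections, and each input has a density given its label. Then (A) holds for Lebesgue-almost all weights.*

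In this setting, isolating a single-sample user reveals the selected shards of its input up to a scalar.

**Theorem 2.** *(Impossibility) Assume (B).*

1. *Let a user have $k$ shards, $2\le k\le h$. If each block of its rectangle contains at least $(1-1/k)h$ terms of one-shard users, then neither its update nor its class sum is recoverable.*
2. *If a user is not alone in its class, its update is not recoverable.*
3. *If all $r_i=1$, the users with recoverable updates satisfy $\sum_i(2k_ih-1)\le n^2$.*

**Remark 2.** Let $t$ divide $h$. Take one user with $t$ shards and $m$ one-shard users in each of its blocks, all with one sample. Then $\lambda=m+1$ and $\mu=1$. Its update is recovered with hidden indices when $\lambda=(1-1/t)h$. It is not recoverable, even with public indices, when $\lambda=(1-1/t)h+1$. Hence the load bound in (6) is exact.

The same threshold appears under the uniformly random selection of SESA.

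**Theorem 3.** *(Random selection) Fix $k\ge2$ and $\varepsilon>0$, and let $s\to\infty$ with $\log s=o(h)$ and $h=o(s^2)$. Let all $r_i=1$, and let the sets $A_i,C_i$ be independent and uniform subject to (1). Define*
$$\rho\triangleq\frac1h\sum_iB_i^2,\qquad \rho_1\triangleq\frac{N_1}{ns},$$
*where $N_1$ is the number of one-shard users.*

1. *Assume (A) and $\rho\le1-1/k-\varepsilon$. If $k\ge3$, assume also that all $B_i\le1/k$. Then the algorithm with $t=k$ outputs the update of any given $k$-shard user with probability $1-o(1)$.*
2. *Assume (B) and $\rho_1\ge1-1/k+\varepsilon$. Then every estimator of that update succeeds with probability $o(1)$, even if it is given all the selections.*

**Remark 3.** The quantity $\rho_1$ is the contribution of the one-shard users to $\rho$. When $\rho-\rho_1=o(1)$, the two parts meet at
$$N_1=\Big(1-\frac1k\Big)\frac{n}{B_{\min}}.$$
A more capable user thus needs a larger crowd.

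**Remark 4.** If all users have two shards, the attack isolates almost all of $N=(1-2\varepsilon)ns/8$ users. As $\varepsilon\to0$, this is asymptotically half of the limit in Theorem 2(3). For $h\approx\log^2n$, it gives $N=\Theta(n^2/\log^2 n)$, whereas the guarantees of [8] and [12] stop at $n$ terms. If all users have $k$ shards, a factor of $k^2/(2k-2)$ remains between our two bounds.

SESA quantizes the updates into a finite field. The next result covers the resulting error.

**Theorem 4.** *(Finite precision) Let $\kappa\ge1$ be known. Suppose that, for any two blocks in a block row, the $u$-pieces of the terms covering either block form a matrix of full column rank with singular values in $[1/\kappa,\kappa]$. Suppose the same for block columns and $v$-pieces. There is an absolute constant $c$ with the following property. From any $\hat G$ with $\|\hat G-G\|\le\eta\le(n\kappa)^{-c}$, one can compute in polynomial time all selected rectangles exactly, and all class sums within $\eta(n\kappa)^c$.*

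*For independent standard Gaussian pieces and $\lambda\le h/2$, the hypothesis holds with $\kappa=n^{O(1)}$ with probability $1-o(1)$. In that case $O(\log n)$ bits per entry suffice for the attack.*

Finally, we ask how much a different selection rule can help. A distribution on $k\times k$ rectangles is *balanced* if it covers every block with probability $B^2$, where $B=k/s$. When $k$ divides $s$, the *tiling rule* fixes a partition of the blocks into $1/B^2$ such rectangles and picks one uniformly.

**Theorem 5.** *(Optimal selection) Let $k$ divide $s$, and let $N$ single-sample users draw their rectangles independently from a common balanced rule. Under (A), the algorithm with $t=2$ outputs a given user's update with probability at least*
$$(1-B^2)^{N-1}-s^2\Pr[\operatorname{Bin}(N,B^2)>h/2]. \tag{7}$$
*Under (B) and the tiling rule, no estimator succeeds with probability above $(1-B^2)^{N-1}$.*

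**Remark 5.** In the regime of Theorem 3, the uniform rule needs $\Omega(h/B^2)$ users to make exact recovery unlikely. Tiling needs only $NB^2\to\infty$, and by (7) every balanced rule needs this much. The change leaves the encoding and the costs of SESA intact. It prevents exact recovery under (B), which is weaker than a privacy guarantee.

## VI. Conclusion

For generic updates with load at most $h/2$, a submodel aggregate protects a user only among those who made the same selection. For generic factors with a joint density, we determined the exact load up to which selections of each size can always be separated, subject to the overlap bound. The results require both sides of the layer to be sharded, and the load counts samples, so large local batches can exceed it. The exact threshold for efficient recovery under general mixtures of capacities remains open.

## Appendix

### A. Proof of Theorem 1

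We use the following result of Brakensiek, Gopi and Makam [16]. Let $w_1,\dots,w_m\in\mathbb R^h$ be generic, that is, outside a suitable proper algebraic set. Let $S_1,\dots,S_t\subseteq[m]$ have size at most $h$. Then
$$\dim\bigcap_{j=1}^t\operatorname{span}\{w_\xi:\xi\in S_j\}=\max_{J_1\sqcup\dots\sqcup J_q=[t]}\Big(\sum_{l=1}^q\Big|\bigcap_{j\in J_l}S_j\Big|-(q-1)h\Big), \tag{8}$$
where the maximum is over all partitions of $[t]$ into nonempty parts.

**Intersections.** Since $\lambda\le h$, almost surely the $u$-pieces in each block are independent, and so are the $v$-pieces. By (2), they are bases of $\operatorname{col}G_{ab}$ and $\operatorname{row}G_{ab}$.

Apply (8) to $t$ distinct blocks in one block row. There are three kinds of partitions.

- For $q=1$, the value is the number of terms common to all $t$ blocks.
- For $q=t$, the value is at most $t\lambda-(t-1)h\le0$.
- For $1<q<t$, some part has at least two elements. The value is then at most $\mu-(q-1)(h-\lambda)\le0$.

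So the intersection of the $t$ column spaces is exactly the span of the pieces of their common terms. The same holds for row spaces in a block column. Each of these finitely many statements involves the pieces of a single shard, so by (A) they all hold almost surely.

**Test spaces.** Fix $(a,b)$. For a property of terms, let $\langle\text{property}\rangle$ be the span of the pieces $u_\xi^a$ over those $\xi\in S_{ab}$ that have it. A set $C_\xi\ni b$ contains a $t$-set $D\supseteq\{b,b'\}$ exactly when $k_\xi\ge t$ and $b'\in C_\xi$. Therefore
$$P_{b'}=\langle k_\xi\ge t\text{ and }b'\in C_\xi\rangle. \tag{9}$$

Likewise, $W_{a'}$ is spanned by the $v_\xi^b$ with $\xi\in S_{ab}$, $k_\xi\ge t$ and $a'\in A_\xi$. As $x$ ranges over $W_{a'}^\perp$, its inner products with these pieces vanish. Its inner products with the other $v$-pieces of the block are arbitrary, by independence. Hence (2) gives
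$$Q_{a'}=\langle k_\xi<t\text{ or }a'\notin A_\xi\rangle. \tag{10}$$

All test spaces are spanned by subsets of one basis, and each subset is a union of classes. Their sums and intersections correspond to unions and intersections of these subsets.

**One iteration.** Suppose $Y\ne0$ is spanned by a union of classes with at least $t$ shards. This is the form of the initial space $P_b$.

After the pass, $X\neq0$. Every accepted test space contains $X$. Every rejected one meets $X$ trivially, since $X$ only shrinks. By (9) and (10), all terms spanning $X$ therefore have the same rectangle, and it is the one in (4). Thus $X$ is spanned by exactly one class.

No term of this class appears in (5). Conversely, let $\xi\in S_{ab}$ be a term that does not appear in (5). Since $A\neq\emptyset$, (10) gives $k_\xi\ge t$ and $A_\xi\supseteq A$. Then (9) gives $C_\xi\subseteq C$. By (1),
$$k_\xi=|C_\xi|\le|C|=|A|\le|A_\xi|=k_\xi .$$
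Both inclusions are thus equalities, and $\xi$ belongs to the class.

It follows that $\operatorname{col}G_{ab}=X\oplus X'$, and the projection keeps exactly the terms of this class in (2). The update of $Y$ removes this class and no other.

**Completion.** After at most $\lambda$ iterations, every class with at least $t$ shards that covers $(a,b)$ has been extracted. The labels match its blocks correctly. For $t=2$, the remainder in each block is the sum of the one-shard class of that block. Computing (3) takes at most $s^t$ intersections per space, and all other steps take $\operatorname{poly}(n)$ operations. ∎

### B. Proof of Proposition 1

The $v$-pieces are parts of independent inputs, so they have a joint density. By independence, it remains to show that a single piece $u^a$ has a density.

Fix the user's selections in all layers, the label, and shards $a\in A_i$ and $b\in C_i$. Up to a nonzero constant,
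$$u=\tanh'(p)\odot M_2^{\mathsf T}\delta,\qquad p=M_1x+z.$$
Here $M_1,M_2$ are the first two weight matrices of the submodel, and $\delta$ is the gradient of the loss with respect to the second layer's pre-activations.

The determinant of $\partial u^a/\partial x^b$ is real analytic in $x$ and the weights. To see that it is not identically zero, replace $M_2$ by $\tau M_2$ and let $\tau\to0$. Then $\delta$ tends to a vector $\delta_0$ that is independent of $x$ and $M_2$, and $\partial\delta/\partial x\to0$. Choose the later weights so that $\delta_0\ne0$. Then choose $M_2$ so that $g=M_2^{\mathsf T}\delta_0$ has no zero entry. We get
$$\tau^{-1}\,\partial u^a/\partial x^b\to\operatorname{diag}\big(\tanh''(p^a)\odot g^a\big)(M_1)_{ab}.$$
This limit is invertible if $(M_1)_{ab}$ is invertible and $p^a$ has no zero entry.

By Fubini's theorem, for almost all weights the map $x\mapsto u^a$ is a submersion almost everywhere. It therefore sends a law with a density to a law with a density. There are only finitely many selections and labels, so the claim follows. ∎

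### C. Proof of Theorem 2

**Lemma 1.** *Let $\Phi,\Psi$ be polynomial maps of a random vector $\theta$ that has a density. If $\ker d\Phi\not\subseteq\ker d\Psi$ at almost every point, then $\Pr[f(\Phi(\theta))=\Psi(\theta)]=0$ for every measurable $f$.*

*Proof.* Near almost every point, $d\Phi$ has constant rank. By the rank theorem, there are local coordinates in which $\ker d\Phi$ is spanned by coordinate directions. By hypothesis, some entry of $\Psi$ has a nonzero derivative along one of these directions.

On a small coordinate box, $\Phi$ is constant and this entry is strictly monotone along each line in that direction. Each such line contains at most one point with $f(\Phi)=\Psi$. By Fubini's theorem, these points form a null subset of the box. Countably many such boxes cover a set of full measure. ∎

We apply the lemma with $\theta$ the list of all pieces and $\Phi=G$.

**Part 1.** Take one term $uv^{\mathsf T}$ of the user, with rectangle $A\times C$. Let $m=\lceil(1-1/k)h\rceil$, so that $m\le h-1$. In each block $(a,b)\in A\times C$, choose $m$ terms of one-shard users. Let $U_{ab}$ and $V_{ab}$ be the spans of their $u$-pieces and $v$-pieces. Almost surely both have dimension $m$, with $u^a\notin U_{ab}$ and $v^b\notin V_{ab}$.

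Consider perturbations $(\alpha,\beta)$ of $(u,v)$ such that, for all $a\in A$ and $b\in C$,
$$\alpha^a\in\bigcap_{b'\in C}(U_{ab'}+\mathbb Ru^a),\qquad \beta^b\in\bigcap_{a'\in A}(V_{a'b}+\mathbb Rv^b).$$
Each of these $2k$ intersections has dimension at least $h-k(h-m-1)\ge k$. So the perturbations form a space of dimension at least $2k^2$.

There are linear functionals $c_{ab},c'_{ab}$ on this space with
$$\alpha^a-c_{ab}u^a\in U_{ab},\qquad \beta^b-c'_{ab}v^b\in V_{ab}.$$
Impose the $k^2$ equations $c_{ab}+c'_{ab}=0$. The solutions form a space of dimension at least $k^2\ge4$. The matrix $\Delta=\alpha v^{\mathsf T}+u\beta^{\mathsf T}$ vanishes only when $(\alpha,\beta)$ is a multiple of $(u,-v)$. Hence some solution has $\Delta\ne0$, and its blocks are
$$\Delta_{ab}=(\alpha^a-c_{ab}u^a)(v^b)^{\mathsf T}+u^a(\beta^b-c'_{ab}v^b)^{\mathsf T}.$$

The first summand has its columns in $U_{ab}$, so it is cancelled to first order by perturbing the $v$-pieces of the chosen one-shard terms. The second is cancelled by perturbing their $u$-pieces. These terms affect no other block.

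We have found a direction in which $G$ has derivative zero, while the user's update and its class sum have derivative $\Delta\neq0$. Lemma 1 applies.

**Part 2.** Let $uv^{\mathsf T}$ be a term of the user, and $u'v'^{\mathsf T}$ a term of another user in its class. Replace $u$ by $u+\tau u'$ and $v'$ by $v'-\tau v$. This preserves $G$ and the supports, but changes the user's update by $\tau u'v^{\mathsf T}$. Lemma 1 applies.

**Part 3.** Let $J$ be the set of users with recoverable updates. The ranks of $dG$ and $d(G,G_i)$ are constant almost everywhere. So by Lemma 1, $\ker dG\subseteq\ker dG_i$ almost everywhere for every $i\in J$. The differential of $(G_i)_{i\in J}$ has rank $\sum_{i\in J}(2k_ih-1)$, and this is therefore at most $\operatorname{rank}dG\le n^2$. ∎

### D. Proof of Theorem 3

**Part 1.** Each $|S_{ab}|$ is a sum of independent indicators with mean $\rho h$. For $k\ge3$, the number of terms common to two given blocks in a row or column is also such a sum, with mean at most
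$$\sum_iB_i^3\le\rho h/k\le(1-1/k)h/k.$$
For $k=2$ we use $\mu\le\lambda$. By the Chernoff bound, (6) with $t=k$ fails with probability at most $O(s^3)e^{-\Omega(h)}=o(1)$.

Since $\rho\le1$, there are at most $s^2h$ users. The given user therefore shares its rectangle with probability at most $s^2h/\binom sk^2=O(h/s^2)=o(1)$. Theorem 1 gives the claim.

**Part 2.** The number of one-shard users in a block is binomial with mean $\rho_1h$. With probability $1-o(1)$, it is at least $(1-1/k)h$ in every block. Theorem 2(1) gives the claim. ∎

### E. Proof of Theorem 4

Take $t=2$. By the full-rank hypothesis, two column spaces in a block row meet exactly in the span of their common pieces, and likewise for row spaces. So the exact algorithm is correct, as in Appendix A.

Call an error *small* if it is at most $\eta(n\kappa)^{O(1)}$. Call a matrix *regular* if its nonzero singular values lie between $(n\kappa)^{-O(1)}$ and $(n\kappa)^{O(1)}$. We use standard perturbation theory [18]. Given a regular matrix up to a small error, with $c$ large enough, thresholding its singular values gives its exact rank. It also gives its pseudoinverse, and the orthogonal projectors onto its row and column spaces, up to small errors.

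It remains to express each step through regular matrices. Each $G_{ab}$ is regular. Let $U$ be one of the matrices of pieces in the hypothesis, and let $\Pi_j$ project onto the span of a subset $S_j$ of its columns. Each step below involves $O(n)$ such projectors.

- **Sums.** The sum of the spans is the column space of $\sum_j\Pi_j$. For a unit vector $x$ in it,
$$\sum_j\|\Pi_jx\|^2\ge\kappa^{-2}\sum_j\|U_{S_j}^{\mathsf T}x\|^2\ge\kappa^{-4}.$$
So this matrix is regular.

- **Intersections.** The intersection is the kernel of the stacked matrices $I-\Pi_j$. Suppose $\|(I-\Pi_j)x\|\le\delta$ for all $j$, and let $z=U^+x$. Then $\|x-Uz\|\le\delta$, and $|z_\xi|\le\kappa\delta$ for every $\xi\notin\bigcap_jS_j$. Thus $x$ is within $(1+\kappa^2\sqrt h)\delta$ of the intersection, so the stack is regular.

- **The spaces $Q_{a'}$.** This is the column space of $G_{ab}(I-\Pi_{W_{a'}})$. That matrix equals $U_S\big((I-\Pi_{W_{a'}})V_S\big)^{\mathsf T}$, where $U_S,V_S$ hold the pieces of the terms in (10). Both factors have singular values in $[1/\kappa,\kappa]$, so it is regular.

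- **Extraction.** The recorded block is $\Pi_X(\Pi_X+\Pi_{X'})^+G_{ab}$, and $\Pi_X+\Pi_{X'}$ is regular by the first item.

Compute each $X'$ directly from (5). Compute each $X$ and $Y$ as a single intersection of test spaces and earlier spaces $X'$. Every quantity is then a bounded number of steps away from $\hat G$. Hence all errors are small, and all rank decisions, including the containments in (4), are exact. The remaining one-shard blocks are also regular, so thresholding decides which of them are nonzero.

For Gaussian pieces and $\lambda\le h/2$, each matrix in the hypothesis has at most $h$ columns, and there are at most $2s^3h\le2n^3$ columns in total. A column lies within $n^{-4}$ of the span of the others with probability $O(n^{-4})$. So with probability $1-o(1)$, all smallest singular values are at least $n^{-4}/\sqrt h$ and all norms are at most $n^2$. Finally, $N\le n^2$, so rounding each entry to $O(\log n)$ bits achieves the required $\eta$. ∎

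### F. Proof of Theorem 5

Under a balanced rule, each rectangle has probability at most $B^2$, because it contains a block. So a given user is alone in its class with probability at least $(1-B^2)^{N-1}$. Each $|S_{ab}|$ has law $\operatorname{Bin}(N,B^2)$. A union bound and Theorem 1 give (7).

Under the tiling rule, the user is alone with probability exactly $(1-B^2)^{N-1}$. When it is not alone, Theorem 2(2) applies. ∎
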